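# Limit laws and the choice of a quantile estimator under negative association

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine all limit laws of row sums of centred negatively associated (NA) arrays that satisfy the Lindeberg condition and whose variances add up asymptotically to one. Nothing is assumed about the covariances. The limits are the centred square integrable laws that an independent Brownian bridge splits into negatively quadrant dependent parts. Each of them occurs for the empirical distribution function of NA samples, whose joint law may depend on the sample size. For NA samples from a continuous law, the classical 95% order-statistic interval has asymptotic coverage at least 94%, but possibly below 95%.

We then compare quantile estimators by their largest mean square error over NA samples with a given marginal, assumed continuous, smooth with positive density at the quantile, and with more than two moments. For eight classical estimators this error is asymptotically between 1.17 and 1.37 times the error under independence. For L-estimators with unimodal nonnegative weights satisfying two bias conditions, the ratio tends to one if and only if the largest weight carried by $\sqrt n$ consecutive order statistics tends to zero. This is also equivalent to a smoothed Bahadur representation holding uniformly over NA samples.

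**Keywords** Quantile · L-estimator · Negative association · Central limit problem · Bahadur representation

## 1 Introduction

Let $X_1,\dots,X_n$ be random variables with a common continuous distribution function $F$, and let $Q_t=\inf\{x:F(x)\ge t\}$. We fix $0<p<1$ and put $\sigma^2=p(1-p)$. The order statistics are $X_{(1)}\le\dots\le X_{(n)}$ and the empirical distribution function is $F_n$. We write $G$ for a standard normal variable, and $\phi$ and $\Phi$ for its density and distribution function.

Dudek and Kuczmaszewska (2024) studied eight estimators $E_1,\dots,E_8$ of $Q_p$ taken from Dielman et al. (1994). They include $E_3=X_{(\lfloor np\rfloor)}$, $E_4=X_{(\lfloor np\rfloor+1)}$ and the usual interpolation rules. We need only that each is a convex combination of the $X_{(j)}$ with $|j-np|\le2$.

Their simulations did not single out a best estimator. For negatively associated sequences they obtained the representation of Bahadur (1966) in the form

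$$E_i=Q_p-\frac{F_n(Q_p)-p}{f(Q_p)}+O(n^{-1/2+\delta})\quad\text{a.s.},$$

where $f=F'$. For earlier results of this type see Ling (2008) and Xing and Yang (2011). The remainder here is not of smaller order than the linear term, and the limit law of the linear term is not identified. So the formula does not say how the estimators behave or which one to use.

**Definition 1** (Joag-Dev and Proschan (1983)) Random variables are *negatively associated* (NA) if any two bounded, coordinatewise nondecreasing functions of disjoint subfamilies have nonpositive covariance.

An *NA sample* is an NA vector $(X_1,\dots,X_n)$ with marginal $F$. Its joint law may depend on $n$, and no stationarity is assumed. An *NA Lindeberg array* has finite, centred NA rows $(\xi_{ni})_i$ with

$$\sum_iE\xi_{ni}^2\to1,\qquad \sum_iE[\xi_{ni}^2;|\xi_{ni}|>\delta]\to0\quad\text{for all }\delta>0 .$$

NA is preserved by independent unions, by nondecreasing functions of disjoint subfamilies, and by changing all signs. The comparison theorem of Shao (2000) bounds NA sums by independent sums in the convex order. Hence the inequality of Hoeffding (1963) holds for NA samples:

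$$P(|F_n(Q_t)-t|\ge v)\le2e^{-2nv^2}.\tag{1}$$

**Definition 2** (Lehmann (1966)) A pair $(Y,Z)$ is *negatively quadrant dependent* (NQD) if $P(Y>x,Z>y)\le P(Y>x)P(Z>y)$ for all $x,y$.

In that case nondecreasing square integrable functions of $Y$ and of $Z$ have nonpositive covariance.

Stationary square integrable NA sequences obey the central limit theorem (Newman (1984)). Normal approximation under covariance conditions is studied, for example, by Wiroonsri (2018). General NA arrays can have other limits, as the exchangeable ultra log-concave laws of Pemantle (2000) show. We know of no earlier description of the possible limits. It turns out to be the following class.

**Definition 3** Let $S$ have mean zero and finite variance. For $0<t<1$ let $B_t\sim N(0,t(1-t))$ be independent of $S$, and put

$$Y_t=tS+B_t,\qquad Z_t=(1-t)S-B_t .$$

We write $S\in\mathcal N$ if $(Y_t,Z_t)$ is NQD for every $t$.

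**Example 1** For $S=G$ the two parts are independent, so $G\in\mathcal N$. By Lemma 1 below, $\mathcal N$ contains every centred nondecreasing 1-Lipschitz function of $G$. Also, $S\in\mathcal N$ implies $-S\in\mathcal N$.

The first aim of this paper is to solve the central limit problem for NA Lindeberg arrays. In Section 2 we prove that their limit laws are exactly $\mathcal N$, and that sums of identically distributed indicators already produce all of them.

The second aim is to decide which quantile estimators can be trusted under NA. Negative association never increases the variance of a mean. In Section 3 we show that, for smooth marginals with more than two moments, it can increase the asymptotic mean square error of each $E_i$ by more than 17%. In Section 4 we characterize, among unimodal L-estimators with small bias, those that suffer no such loss. For independent data, smoothing a sample quantile gives only a second-order gain (Falk (1984); Sheather and Marron (1990)). Under NA the gain in worst-case risk is of first order.

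Throughout, $C$ denotes a constant that may change from line to line.

## 2 Limit laws

We call $S$ *regular* if $S=\lambda S_0$ with $S_0\in\mathcal N$ and $0<\lambda<1$, and $S$ has a density $\rho$ that is continuous and positive on a compact interval $[s_-,s_+]$ and zero elsewhere.

For two events, let $P_{11},P_{10},P_{01},P_{00}$ be the probabilities that both, only the first, only the second, and neither occur. The covariance of their indicators is $P_{11}P_{00}-P_{10}P_{01}$.

**Lemma 1**

(a) *If $S\in\mathcal N$ and $T$ is nondecreasing and 1-Lipschitz, then $T(S)-ET(S)\in\mathcal N$.*

(b) *If $S$ is regular, the NQD inequality for $(Y_t,Z_t)$ is strict for all $t,x,y$.*

(c) *Every law in $\mathcal N$ is a weak limit of regular laws.*

**Proof** Put $z=x+y$, $\beta=x-tz$ and $D=S-z$. Then

$$\{Y_t>x\}=\{B_t>\beta-tD\},\qquad \{Z_t>y\}=\{B_t<\beta+(1-t)D\}.$$

Condition on $D=d$. The probability of both events vanishes for $d\le0$ and increases for $d\ge0$. The probability of neither vanishes for $d\ge0$ and decreases for $d\le0$. The other two probabilities are positive, strictly increasing for $d\le0$ and strictly decreasing for $d\ge0$. So moving $D$ towards zero cannot increase $P_{11}$ or $P_{00}$, and cannot decrease $P_{10}$ or $P_{01}$.

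If $z=T(z')$, then $T(S)-z$ lies between $0$ and $S-z'$. If $z$ is outside the range of $T$, then $P_{11}P_{00}=0$ for $T(S)$. The family of inequalities is invariant under shifts, so (a) follows. For $T(s)=\lambda s$ and a nondegenerate variable, $P_{10}$ increases strictly. This gives (b).

For (c), let $S_1=\sqrt{1-\varepsilon}\,S+\sqrt\varepsilon\,G$, with $G$ independent of $S$. Its split pair is obtained from that of $S$ by scaling and adding independent noise to each coordinate, so $S_1\in\mathcal N$. Its density $\rho_1$ is positive and continuous, and vanishes at infinity. Put

$$T(s)=\int_0^s\min\{1,\rho_1(v)/\theta\}\,dv .$$

Then $T$ is bounded, and $T(S_1)$ has density $\max\{\rho_1(s),\theta\}$ at the point $T(s)$. By (a), $\lambda(T(S_1)-ET(S_1))$ is regular. Let $\theta\to0$, $\lambda\to1$ and $\varepsilon\to0$. □

**Lemma 2**

(a) *If $S\in\mathcal N$ and $g$ is bounded and nondecreasing with a bounded continuous derivative, then $E[Sg(S)]\le Eg'(S)$.*

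(b) *Let $S$ be regular and put $\Gamma(u,y)=E[e^{uS};S>y+u]/Ee^{uS}$. Then*

- *$\Gamma(u,y)<\Gamma(0,y)$ if $u>0$, $y<s_+$ and $y+u>s_-$;*
- *$\Gamma(u,y)>\Gamma(0,y)$ if $u<0$, $y>s_-$ and $y+u<s_+$;*
- *$\partial_u\Gamma(0,y)<0$ if $s_-<y<s_+$.*

**Proof** Gaussian integration by parts gives

$$0\ge\operatorname{Cov}(Y_t,g(Z_t))=tE[Sg(Z_t)]-t(1-t)Eg'(Z_t).$$

Dividing by $t$ and letting $t\to0$ proves (a).

For (b), take $u>0$ and consider the split pair of $S_0$. As $t\to0$, the probability $P(Y_t>u\mid S_0=s)$ is proportional to $e^{us}(1+o(1))$, uniformly for bounded $s$. Conditionally on $Y_t>u$, we have $Y_t\to u$ in probability. Since $Z_t=S_0-Y_t$, the NQD inequality yields

$$E[e^{uS_0};S_0>y+u]\le P(S_0>y)\,Ee^{uS_0}.$$

After rescaling this becomes

$$E[e^{uS};S>y+\lambda^2u]\le P(S>y)\,Ee^{uS}.\tag{2}$$

If $y+\lambda^2u<s_+$, the interval $(y+\lambda^2u,y+u)$ has positive probability, and the first claim follows. Otherwise $\Gamma(u,y)=0<\Gamma(0,y)$. The second claim is the first one applied to $-S$. Differentiating (2) at $u=0$ gives

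$$\partial_u\Gamma(0,y)=E[S;S>y]-\rho(y)\le-(1-\lambda^2)\rho(y).\qquad\square$$

**Theorem 1** *Fix $0<p<1$. For a random variable $S$ the following are equivalent.*

(i) *The row sums of some NA Lindeberg array converge in law to $S$.*

(ii) *$S\in\mathcal N$.*

(iii) *For every $n$ there are exchangeable NA Bernoulli$(p)$ variables $I_1,\dots,I_n$ such that $\sum_i(I_i-p)/(\sigma\sqrt n)$ converges in law to $S$.*

**Proof** Clearly (iii) implies (i).

**(i) ⇒ (ii).** We split each row at random and compare two independent copies, as in the treatment of permutation laws by Hoeffding (1952). The limit that appears is a process with exchangeable increments (Kallenberg (1973)).

Put $S_n=\sum_i\xi_{ni}$. Every subsum of a row has variance at most $1+o(1)$, so $S$ is centred and square integrable.

We first show that $\sum_i\xi_{ni}^2\to1$ in probability. The variables $(\xi_{ni}^+\wedge\delta)^2$ are negatively correlated, so their sum has variance at most $\delta^2(1+o(1))$. The same holds for the negative parts. The truncation error tends to zero in $L^1$ by the Lindeberg condition, and $\delta$ is arbitrary.

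If $\xi'$ is an independent copy of the array, then $(\xi_{ni}-\xi'_{ni})/\sqrt2$ is again an NA Lindeberg array. Hence $\sum_i(\xi_{ni}-\xi_{ni}')^2\to2$ in probability. Also $\max_i|\xi_{ni}|\to0$ in probability.

Let $\varepsilon_i$ be independent Bernoulli$(t)$ variables, independent of the array, and put

$$T_n=\sum_i(\varepsilon_i-t)\xi_{ni},\qquad \chi_n=E[e^{iuS_n+ivT_n}\mid\varepsilon].$$

Integrate first over $\varepsilon$, using two copies of the array for the second moment. The limits just proved give

$$E\chi_n\to \chi:=E[e^{iuS}]\,e^{-v^2t(1-t)/2},\qquad E|\chi_n|^2\to|\chi|^2 .$$

Thus $\chi_n\to\chi$ in $L^2$. Along a subsequence we may fix a realization of $\varepsilon$ for which $\chi_n\to\chi$ at all rational $(u,v)$. By tightness, the sums over $\{i:\varepsilon_i=1\}$ and over its complement converge jointly to $(Y_t,Z_t)$. These sums are NQD, and so is their limit.

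**(ii) ⇒ (iii).** By Lemma 1(c) and a diagonal argument, it suffices to treat regular $S$ and all large $n$.

*Step 1: construction.* Put $x_k=(k-np)/(\sigma\sqrt n)$. Let $k_-$ and $k_+$ be the smallest and largest integers with $x_k\in[s_-,s_+]$. Define a random integer $M$ by

$$\pi_k=P(M=k)\propto\rho(x_k)e^{\theta_nx_k},\qquad k_-\le k\le k_+,$$

where $\theta_n$ is chosen so that $EM=np$. Since $ES=0$, we have $\theta_n\to0$. Therefore $\sigma\sqrt n\,\pi_k/\rho(x_k)\to1$ uniformly, and $x_M$ converges in law to $S$.

Arrange the indices in a uniformly random order, independently of $M$. Put $I_i=1$ for the first $M$ indices and $I_i=0$ for the others. These variables are exchangeable Bernoulli$(p)$.

Split the indices into two groups of sizes $m$ and $n-m$, with sums $M_1$ and $M_2$. Given the sums, the groups are independent, and each is stochastically increasing in its own sum. So NA follows once we prove

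$$\operatorname{Cov}(1\{M_1\ge a\},1\{M_2\ge b\})\le0\tag{3}$$

for all $m$, all $1\le a\le m$ and all $1\le b\le n-m$. Put $c=a+b-1$.

*Step 2: $c$ near an end of the support.* Let $\tau_1$ be the position of the $a$-th index of the first group, and $\tau_2$ that of the $b$-th index of the second. The events in (3) are $\{\tau_1\le M\}$ and $\{\tau_2\le M\}$. Exactly one of $\tau_1,\tau_2$ is at most $c$. As in Lemma 1, moving $M$ towards $c$ cannot increase $P_{11}P_{00}-P_{10}P_{01}$.

For a binomial total $M^*$ this covariance is zero. By quantile coupling, (3) therefore holds if some $M^*\sim\mathrm{Bin}(n,p^*)$ satisfies

$$P(M\ge k)\le P(M^*\ge k)\ \ (k>c),\qquad P(M\le k)\le P(M^*\le k)\ \ (k<c).\tag{4}$$

If $c\le k_-$ or $c\ge k_+$, then $P_{11}P_{00}=0$ and (3) is clear. Suppose that $k_-<c<k_+$ and $P(M>c)\le\eta$. Choose $p^*$ so that $P(M^*>c)=P(M>c)$.

Given $K$, the central limit theorem forces $np^*<k_--K\sqrt n$ when $\eta$ is small enough and $n$ is large. By unimodality, $P(M^*=k)\le2/(K\sqrt n)$ for $k\ge k_-$. For large fixed $K$ this is at most $\pi_k$ on $[k_-,k_+]$. Summing outwards from $c$ gives (4).

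The case $P(M<c)\le\eta$ is symmetric. So for some fixed $\eta>0$ it remains to treat those $c$ for which both $P(M>c)$ and $P(M<c)$ exceed $\eta$.

*Step 3: the remaining thresholds.* Suppose that (3) fails for infinitely many $n$. Exchanging the groups, we may assume $m\le n/2$. Exchanging zeros and ones, which replaces $(p,S)$ by $(1-p,-S)$, we may assume $a>mp$. Put $u_j=(j-mp)/(\sigma\sqrt n)$. Along a subsequence,

$$m/n\to t\in[0,\tfrac12],\qquad u_a\to u\in[0,\infty],\qquad x_c\to z\in(s_-,s_+).$$

Let $q_N$ be the mass function of $\mathrm{Bin}(N,p)$, and write $P_j=P(\,\cdot\mid M_1=j)$. Then, as a function of $k$,

$$P_j(M=k)\propto\pi_k\,\frac{q_{n-m}(k-j)}{q_n(k)}.\tag{5}$$

*Case 1: $u<\infty$ and $t>0$.* Apply the hypergeometric central limit theorem conditionally on $M$. It shows that $(M_1-mp,\,M_2-(n-m)p)/(\sigma\sqrt n)$ converges in law to $(Y_t,Z_t)$. The thresholds converge to $u$ and $z-u$. By Lemma 1(b), the covariance in (3) has a negative limit, a contradiction.

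*Case 2: $u<\infty$ and $t=0$.* Put $y=z-u$ and $J(j)=P_j(M_2\ge b)=P_j(M\ge b+j)$. By (5) and the local limit theorem,

$$P_j(M=k)=(1+o(1))\,\pi_k\,e^{u_jx_k}/Ee^{u_jS}$$

uniformly for bounded $u_j$. For large $|u_j|$, both $J(j)$ and $\Gamma(u_j,y)$ equal $0$ or both equal $1$. Hence

$$\max_{0\le j\le m}|J(j)-\Gamma(u_j,y)|\to0.\tag{6}$$

Since $u_{M_1}\to0$ in probability, we also have $P(M_2\ge b)\to\Gamma(0,y)$.

If $u>0$, Lemma 2(b) and compactness give $\sup_{v\ge u}\Gamma(v,y)<\Gamma(0,y)$. Then (6) implies (3) for large $n$, a contradiction.

Let $u=0$, so that $y\in(s_-,s_+)$. By (5), the density of the law of $M$ under $P_{j+1}$ with respect to its law under $P_j$ is proportional to

$$\gamma(k)=\frac{k-j}{n-m-k+j+1}.$$

Therefore

$$J(j+1)-J(j)=\frac{\operatorname{Cov}_j(\gamma(M),1\{M>b+j\})}{E_j\gamma(M)}-P_j(M=b+j).$$

Uniformly on the support of $M$ we have $(\log\gamma)'=(1+o(1))/(n\sigma^2)$. It follows that, for small fixed $\delta>0$,

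$$\sigma\sqrt n\,(J(j+1)-J(j))=\partial_u\Gamma(u_j,y)+o(1)$$

uniformly for $|u_j|\le\delta$. By Lemma 2(b), we can choose $\delta$ so that $J$ is decreasing in this window for large $n$. The same lemma gives

$$\sup_{v\ge\delta}\Gamma(v,y)<\Gamma(0,y)<\inf_{v\le-\delta}\Gamma(v,y).$$

Now use (6) and $J(a)\to\Gamma(0,y)$. For large $n$ we get $J(j)\le J(a)$ for all $j\ge a$, and $J(j)\ge J(a)$ for all $j<a$. This implies (3), a contradiction.

*Case 3: $u=\infty$.* Given $M$, the count $M_2$ is hypergeometric with mean $(n-m)p+O(\sqrt n)$. Also $b=(n-m)p-u_a\sigma\sqrt n+O(\sqrt n)$. Hoeffding's inequality for sampling without replacement gives, for large $n$,

$$P(M_2<b)\le e^{-\sigma^2u_a^2}.\tag{7}$$

It suffices to show that $P_j(M_2<b)$ is at least the right side of (7) for every possible $j\ge a$. If $b+j-1\ge k_+$, this probability is one. Otherwise $j-a=O(\sqrt n)$, and we distinguish two ranges.

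Suppose $u_a\le n^{1/3}$. On the support of $M$, consecutive values of $q_{n-m}(k-j)$ have ratio $\exp(O(u_a/\sqrt n))$, and $q_n(k)$ varies by a bounded factor. Thus (5) gives $P_j(M=k)\ge e^{-Cu_a}\pi_k$, and

$$P_j(M_2<b)\ge P_j(M\le c)\ge\eta e^{-Cu_a}.$$

Suppose $u_a>n^{1/3}$. The nonzero terms in (5) form an interval of length $O(\sqrt n)$ that contains $k=b+j-1$. Consecutive terms have ratio between $1/(Cn)$ and $Cn$. Thus $P_j(M_2<b)\ge n^{-C\sqrt n}$.

In both ranges the lower bound exceeds the right side of (7) for large $n$. So (3) holds, and this last contradiction completes the proof. □

For $x>0$ define

$$H_1(x)=\frac{\phi(x)}{\phi(x)+x\Phi(x)},\qquad H_2(x)=\frac{2\phi(x)}{2\phi(x)+x(2\Phi(x)-1)}.$$

**Corollary 1** *Let $x>0$ and let $F$ be continuous.*

(a) *The row sums of every NA Lindeberg array satisfy $\limsup P(S_n\ge x)\le H_1(x)$ and $\limsup P(|S_n|\ge x)\le H_2(x)$.*

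(b) *The limit laws of $\sqrt n(F_n(Q_p)-p)/\sigma$ for NA samples are exactly $\mathcal N$.*

(c) *Let $r_n,s_n=np\mp x\sigma\sqrt n+o(\sqrt n)$, and let $\alpha_n$ be the supremum of $P(Q_p\notin[X_{(r_n)},X_{(s_n)}])$ over NA samples. Then*

$$2(1-\Phi(x))<\liminf\alpha_n\le\limsup\alpha_n\le H_2(x).$$

**Proof** (a) By tightness and Theorem 1, it suffices to bound the tails of $S\in\mathcal N$. Put $g(s)=\Phi(s\wedge x)/\phi(s\wedge x)$. This function is nondecreasing, and $g'(s)-sg(s)=1$ for $s<x$. Approximate $g'1_{(-\infty,x)}$ from below by continuous functions and apply Lemma 2(a). We obtain

$$0\le P(S<x)-xg(x)P(S\ge x),$$

which is the first bound. For the second, take $g=(\Phi-\frac12)/\phi$ on $[-x,x]$, extended by constants.

(b) Necessity follows from Theorem 1. Conversely, take $I_i$ from (iii) and independent uniform variables $V_i$. Put

$$U_i=pV_i\ \text{ if }I_i=1,\qquad U_i=p+(1-p)V_i\ \text{ if }I_i=0,\qquad X_i=Q_{U_i}.\tag{8}$$

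This is an NA sample with $nF_n(Q_p)=\sum_iI_i$.

(c) Almost surely, the interval misses $Q_p$ exactly when $nF_n(Q_p)\notin[r_n,s_n)$. So the upper bound follows from (a). For the lower bound, take $S=\max\{G-a,-2x\}$, with $a>0$ chosen so that $ES=0$. Then $S\in\mathcal N$ and

$$P(|S|>x)=P(|G-a|>x)>2(1-\Phi(x)).$$

Now apply (b). □

**Remark 1** At the nominal level 95% we have $H_2(x)\approx0.0591$. Thus the asymptotic coverage exceeds 94% even when there is no normal limit. Lemma 2(a) is a continuous form of the size-bias inequality for negatively dependent indicators studied by Daly (2016). Deriving tail bounds from such an inequality goes back at least to Viens (2009), who obtained $(1+x^{-2})(1-\Phi(x))$ on Wiener space.

**Remark 2** Neither Lemma 2(a) nor the convex order characterizes $\mathcal N$. The law $\frac12\delta_0+\frac12N(0,1)$ satisfies both conditions. But take $t=\frac12$ and $\tau=1-\Phi(x\sqrt2)$. As $x\to\infty$, we have $P(Y_t>x,Z_t>x)=\tau^2/2$, whereas $P(Y_t>x)P(Z_t>x)\sim\tau^2/4$.

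## 3 Comparative analysis of estimators

From now on we make the following assumption.

**(F)** $F$ is continuous, $E|X_1|^{2+\delta}<\infty$ for some $\delta>0$, and near $Q_p$ there is a positive density $f$ with bounded derivative.

We consider L-estimators $L_n=\sum_jw_{nj}X_{(j)}$ with $w_{nj}\ge0$ and $\sum_jw_{nj}=1$, subject to the bias conditions

$$e_n=\sum_jw_{nj}\Big(\frac jn-p\Big)=o(n^{-1/2}),\qquad d_n=\sum_jw_{nj}\Big(\frac jn-p\Big)^4=o(n^{-1}).\tag{W}$$

These hold for $E_1,\dots,E_8$ and for the estimator of Harrell and Davis (1982). The worst-case risk is

$$\mathcal R_n(L_n)=\sup\frac{nf(Q_p)^2}{\sigma^2}\,E(L_n-Q_p)^2,$$

where the supremum is over NA samples with marginal $F$. For independent samples the quantity under the supremum tends to one; see (12) below.

The variables $U_i=F(X_i)$ form an NA uniform sample, and every such sample arises in this way.

**Lemma 3** *Under* (F) *and* (W), *uniformly over NA samples,*

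$$\Big\|f(Q_p)(L_n-Q_p)-\sum_jw_{nj}(U_{(j)}-p)\Big\|_2\le C(d_n^{1/2}+n^{-1}).$$

**Proof** For some $\eta>0$ and all $0<u<1$,

$$|f(Q_p)(Q_u-Q_p)-(u-p)|\le C(u-p)^2+C|Q_u|1\{|u-p|>2\eta\}.$$

By (1), $P(|U_{(j)}-j/n|>v)\le2e^{-2nv^2}$. So the first term contributes at most $C(d_n^{1/2}+n^{-1})$, by Jensen's inequality.

In the second term, the indices with $|j/n-p|>\eta$ have total weight at most $Cd_n$. They contribute at most $Cd_n\|\max_i|X_i|\|_2\le Cd_n\sqrt n=o(d_n^{1/2})$. The other indices contribute only on an event of exponentially small probability. By Hölder's inequality their contribution is exponentially small. □

Our unfavourable samples come from the next lemma. The case in which $h$ depends on the rank alone is in Joag-Dev and Proschan (1983).

**Lemma 4** *Let $V_1,\dots,V_n$ be independent uniform variables with ranks $R_1,\dots,R_n$. If $h$ is nondecreasing in both arguments, then the variables $h(V_i,R_i)$ are NA.*

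**Proof** Split the indices into $A$ and $A^c$. By exchangeability we may symmetrize both test functions within their groups. They then become nondecreasing functions of the sorted values in each group.

Let $V^A_{(l)}$ be the $l$-th smallest of the $V_i$, $i\in A$. The $l$-th sorted value in the group $A$ is

$$h\big(V^A_{(l)},\ l+\#\{i\notin A:V_i<V^A_{(l)}\}\big).$$

It is nondecreasing in $(V_i)_{i\in A}$ and nonincreasing in $(V_i)_{i\notin A}$. The reverse holds for the other group. By the inequality of Harris (1960), oppositely monotone functions of independent variables have nonpositive covariance. □

Suppose that $h$ is strictly increasing in its first argument. Then the distribution function $\tilde F$ of $h(V_1,R_1)$ is continuous, and $U_i=\tilde F(h(V_i,R_i))$ is an NA uniform sample with

$$U_{(j)}=\tilde F(h(V_{(j)},j)).\tag{9}$$

**Theorem 2** *Under* (F), *each of the estimators $E_1,\dots,E_8$ satisfies*

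$$\frac7{12}+\frac{2+\sqrt3}{2\pi}\le\liminf\mathcal R_n(E_i)\le\limsup\mathcal R_n(E_i)\le\int_0^\infty2x\min\{1,2H_1(x)\}\,dx .$$

*The two bounds are approximately $1.177$ and $1.366$.*

**Proof** By Lemma 3 we may assume that the marginal is uniform. Put $\Delta_n=\sqrt n(E_i-p)/\sigma$.

If $\Delta_n>x$, then fewer than $np+2$ observations lie below $p+x\sigma/\sqrt n$. Corollary 1(a), applied to the negatives of the standardized indicators, gives $\limsup P(\Delta_n>x)\le H_1(x)$ for any sequence of NA samples. The lower tail is treated in the same way. Integrating, with (1) providing domination, gives the upper bound.

For the lower bound, use (9) with

$$h(v,j)=v+1\{v>p\text{ or }j>np+2\}+1\{v>p\text{ and }j\ge np-2\}.$$

For $|j-np|\le2$ we have

$$\tilde F(h(v,j))=\begin{cases}v-P(V_1\le v,\ R_1>np+2),&v\le p,\\ v+P(V_1>v,\ R_1<np-2),&v>p.\end{cases}$$

Given $V_1=p+y\sigma/\sqrt n$, the variable $R_1-1$ is binomial, and the probability that $R_1>np+O(1)$ tends to $\Phi(y)$. Put $v=p+x\sigma/\sqrt n$ and integrate over $y$, using Hoeffding's inequality for domination. Locally uniformly in $x$, each of the two corrections equals

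$$\frac{\sigma}{\sqrt n}\Big(\int_{|x|}^\infty(1-\Phi(y))\,dy+o(1)\Big).$$

The variables $\sqrt n(V_{(j)}-p)/\sigma$, $|j-np|\le2$, converge jointly to one and the same $G$. Hence $|\Delta_n|$ converges in law to

$$|G|+\int_{|G|}^\infty(1-\Phi(y))\,dy=\phi(G)+|G|\Phi(|G|).$$

By Fatou's lemma,

$$\liminf E\Delta_n^2\ge2\int_0^\infty(\phi(x)+x\Phi(x))^2\phi(x)\,dx .$$

Put $I=\int_0^\infty\phi^3=1/(4\pi\sqrt3)$. Integration by parts gives

$$\int_0^\infty2x\Phi\phi^2=\frac1{4\pi}+I,\qquad \int_0^\infty x^2\Phi^2\phi=\frac7{24}+\frac1{4\pi}+I .$$

The lower bound is therefore $\frac7{12}+\frac1\pi+6I$, as claimed. □

**Remark 3** We do not know the exact asymptotic worst-case risk of the $E_i$. The samples used here and in Theorem 1 are exchangeable and depend on $n$. They say nothing about limits for a single stationary sequence.

## 4 Bahadur representation and the choice of an estimator

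Define the probability density $K_n(t)=nw_{nj}$ for $(j-1)/n<t\le j/n$, with $K_n=0$ outside $(0,1]$. Put

$$\kappa_n=\sup_s\int_s^{s+n^{-1/2}}K_n(t)\,dt,\qquad \Lambda_n=\int_0^1(F_n(Q_t)-t)K_n(t)\,dt .$$

Up to rounding, $\kappa_n$ is the largest weight carried by $\sqrt n$ consecutive order statistics. The variable $\Lambda_n$ is the smoothed form of $F_n(Q_p)-p$.

**Theorem 3** *Assume* (F) *and* (W), *and let $w_{nj}$ be unimodal in $j$. The following are equivalent.*

(a) *$\kappa_n\to0$.*

(b) *Uniformly over NA samples, $\|L_n-Q_p+\Lambda_n/f(Q_p)\|_2=o(n^{-1/2})$.*

(c) *$\limsup\mathcal R_n(L_n)\le1$.*

*If these conditions hold, the limit laws of $\sqrt nf(Q_p)(L_n-Q_p)/\sigma$ for NA samples are exactly $\mathcal N$. The implications* (b) ⇒ (c) ⇒ (a) *do not need unimodality.*

**Proof** By Lemma 3 we may assume that the marginal is uniform.

**(a) ⇒ (b).** Put $W_n(t)=\int_0^tK_n$ and $D(t)=F_n(t)-t$. Then

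$$L_n=\int_0^1\big(1-W_n(F_n(t))\big)\,dt,\qquad \int_0^1(1-W_n(t))\,dt=p+e_n-\frac1{2n}.$$

Subtracting, we obtain

$$L_n-p+\Lambda_n=e_n-\frac1{2n}-\int_0^1\!\int_0^{D(t)}\big(K_n(t+v)-K_n(t)\big)\,dv\,dt .\tag{10}$$

By unimodality, $K_n(\cdot+v)-K_n$ changes sign once. Hence

$$\|K_n(\cdot+v)-K_n\|_1=2\sup_s\int_s^{s+|v|}K_n\le2\kappa_n(1+|v|\sqrt n).\tag{11}$$

By Minkowski's inequality and (1), the double integral in (10) has $L^2$ norm at most

$$\int_{-\infty}^\infty\sqrt2\,e^{-nv^2}\,2\kappa_n(1+|v|\sqrt n)\,dv\le C\kappa_nn^{-1/2}.$$

This proves (b).

**(b) ⇒ (c), and the limit laws.** We have $-\Lambda_n=n^{-1}\sum_i(W_n(U_i)-EW_n(U_i))$. The function $W_n$ is nondecreasing, and (W) gives $W_n(u)\to1\{u>p\}$ for $u\ne p$. Thus $-\sqrt n\Lambda_n/\sigma$ is a row sum of an NA Lindeberg array. Its variance is at most $1+o(1)$, which proves (c). By Theorem 1 its limit laws lie in $\mathcal N$.

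For the samples (8), conditioning on $\sum_iI_i$ gives $E(D(t)-D(p))^2\le C|t-p|/n$. Hence $\sqrt n(\Lambda_n-D(p))\to0$ in $L^2$. By Corollary 1(b) and the symmetry of $\mathcal N$, every law in $\mathcal N$ occurs.

**(c) ⇒ (a).** We begin with independent uniform variables $V_i$. Put $G_j=\sqrt n(V_{(j)}-j/n)/\sigma$, and let $k=k_n$ satisfy $k/n\to p$. Differences of uniform order statistics have beta laws, so $E(G_j-G_k)^2\le C|j-k|/n$. By (W),

$$\sum_jw_{nj}\|G_j-G_k\|_2\to0,\qquad \Big\|\frac{\sqrt n}\sigma\Big(\sum_jw_{nj}V_{(j)}-p\Big)-G_k\Big\|_2\to0.\tag{12}$$

Moreover, $G_k$ converges in law to $G$ and has bounded fourth moments.

Suppose that $\kappa_n$ stays away from zero along a subsequence. Choose $k$ in a window of ranks that attains $\kappa_n$. Then $k/n\to p$ by (W). Put $r_j=(j-k)/(\sigma\sqrt n)$. Along a further subsequence, the measures $\sum_jw_{nj}\delta_{r_j}$ converge vaguely to a finite measure $\omega\ne0$.

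*Step 1: choice of a perturbation.* Take a nonzero smooth function $\psi\ge0$ with compact support, and put

$$\ell(g)=\int\psi(r+g)\,\omega(dr).$$

The function $\ell$ is bounded, nonnegative and integrable. The function $\theta\mapsto E\ell(G-\theta)$ is positive and tends to zero as $\theta\to\infty$. Its derivative is $-E[G\ell(G-\theta)]$. After translating $\psi$, we may therefore assume that $\beta:=E[G\ell(G)]>0$.

There is an $a\ge1$ with

$$E[G\ell(G);G>a]<\beta(1-\Phi(a)).\tag{13}$$

Otherwise, divide the reverse inequality by $\phi(a)$ and integrate over $a\ge1$. The right side diverges, since $(1-\Phi(a))/\phi(a)\sim1/a$. The left side is at most $C\int\ell<\infty$, since $g\phi(g)\int_1^gda/\phi(a)$ is bounded.

Inequality (13) says that $\operatorname{Cov}(G\ell(G),1\{G\le a\})>0$. Approximating the indicator and centring, we obtain a bounded nonincreasing Lipschitz function $\zeta$ with

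$$E\zeta(G)=0,\qquad E[G\zeta(G)\ell(G)]>0.\tag{14}$$

*Step 2: the sample.* Put $x(v)=\sqrt n(v-k/n)/\sigma$ and

$$h(v,j)=v+\frac{\varepsilon\sigma}{\sqrt n}\,\psi(x(v))\,\zeta(x(v)-r_j).$$

For small fixed $\varepsilon>0$, this function is strictly increasing in $v$ and nondecreasing in $j$. It equals $v$ outside a window $|x(v)|\le C$. Consequently $\tilde F(v)=v$ outside that window.

Given $x(V_1)=x$ in the window, $x-r_{R_1}$ converges in law to $G$. Let $\xi(y,g)$ be the solution of $\xi+\varepsilon\psi(\xi)\zeta(g)=y$. Integrating over $x$ shows that, for $x(v)=y$,

$$\frac{\sqrt n}\sigma\big(\tilde F(v)-v\big)\to E[\xi(y,G)-y]=-\varepsilon\psi(y)E\zeta(G)+O(\varepsilon^2)=O(\varepsilon^2).$$

The convergence is uniform in the window, because $\tilde F$ is monotone and the limit is continuous. Since $x(V_{(j)})=r_j+G_j$, the NA sample (9) satisfies

$$\frac{\sqrt n}\sigma(U_{(j)}-V_{(j)})=\varepsilon\psi(r_j+G_j)\zeta(G_j)+O(\varepsilon^2)+o(1).$$

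The error bounds are deterministic and uniform in $j$.

*Step 3: the risk.* Sum this identity with the weights $w_{nj}$. By (12) and the Lipschitz property, we may replace every $G_j$ by $G_k$, with an error tending to zero in $L^2$. The functions $\sum_jw_{nj}\psi(r_j+\cdot)$ are uniformly bounded and converge locally uniformly to $\ell$. Hence, along the subsequence,

$$\liminf\frac n{\sigma^2}E(L_n-p)^2\ge1+2\varepsilon E[G\zeta(G)\ell(G)]-C\varepsilon^2 .$$

By (14), the right side exceeds one for small $\varepsilon$. This contradicts (c). □

**Remark 4** The last argument works along any subsequence, so $\liminf\kappa_n>0$ implies $\liminf\mathcal R_n>1$. The Harrell–Davis weights come from a beta law with standard deviation of order $n^{-1/2}$. This estimator therefore does not smooth enough.

Let $A_n$ be the average of the $X_{(j)}$ with $|j-np|\le n^{2/3}$. It satisfies (W), and $\kappa_n=O(n^{-1/6})$. Table 1 collects the results.

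**Table 1** Asymptotic normalized mean square error under (F)

| Estimator | Independent samples | Worst case over NA samples |
|---|---|---|
| $E_1,\dots,E_8$ | 1 | between 1.17 and 1.37 |
| Harrell–Davis | 1 | greater than 1 |
| $A_n$ | 1 | 1 |

**Remark 5** For every identically distributed NA sequence satisfying (F),

$$A_n=Q_p-\frac{\Lambda_n}{f(Q_p)}+O(n^{-2/3}\log n)\quad\text{a.s.}$$

Indeed, (1) on the grid $j/n$ and the Borel–Cantelli lemma give $\sup_t|D(t)|^2=O(n^{-1}\log n)$ a.s. By the equality in (11), the double integral in (10) is at most $2\sup K_n\cdot\sup_t|D(t)|^2=O(n^{-2/3}\log n)$. Finally, $e_n=O(n^{-1})$, and linearizing $Q_t$ over the window costs $O(n^{-2/3})$. Thus $A_n$ has a representation with remainder $o(n^{-1/2})$, with no condition on the covariances.
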